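# Pairwise Key Agreement over Three-User Gaussian MIMO Channels: Capacity to Within a Constant Gap under Independent Noises or Sufficient Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three full-duplex users with $d$ antennas each share a Gaussian channel and have no public channel. Every pair wants a key that is strongly secret from the third user, and all encoders may adapt to past outputs. We show that an explicit polytope approximates the secret-key capacity region in two settings. If the receiver noises are independent, the gap is $O(d^2)$ bits for all channel matrices. If the noises have an arbitrary nonsingular covariance, the gap is $O(d)$ bits, provided that each pair is joined by a path of links whose gains exceed a threshold depending only on $d$. The Gaussian generalized multiple access channel is the case in which one user does not transmit. With independent noises, the region is determined by six cut capacities and the capacity of a sign-twisted channel matrix. In that setting, free public discussion adds only $O(d^2)$ bits to the sum capacity, and reciprocity costs generic channels two sum degrees of freedom when $d$ is odd and none when $d$ is even.

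## I. Introduction

Users of a wireless network overhear one another, so a user who helps two others agree on a key is also well placed to learn it. A basic question is how much key the medium can supply to all pairs at once, when every message of the protocol must cross that same medium.

Information-theoretic key agreement originates in [2], [3], where discussion is public and free. Keys hidden from cooperating terminals were studied for source models in [4]–[6]. Salimi, Bloch, Gabry, Skoglund and Papadimitratos [1] posed the three-key problem without a public channel, over a generalized multiple access channel (MAC). They gave inner and outer bounds, which meet for pre-generated keys under Markov conditions that force one rate to zero. A two-key model with a downlink appears in [7].

For the related two-way wiretap channel, achievable regions are given in [8]–[10], and He and Yener [8] bound the gap to capacity in particular scalar Gaussian regimes. Gohari and Kramer [11] give a general outer bound for group keys hidden from one common wiretapper. Constant-gap results for three-way channels are known without secrecy [12]. To our knowledge, no constant-gap characterization of the three-key region has been published, even for the single-antenna generalized MAC.

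We give such a characterization for Gaussian MIMO channels, and we let all three users transmit. The outer bound (Theorem 2) holds for every nonsingular noise covariance. The inner bound (Theorem 1) comes within $O(d)$ bits of it when every pair is joined by links above a fixed gain threshold. For independent noises we remove this condition, at the price of an $O(d^2)$ gap (Theorem 3). The gaps do not depend on the powers, the gains or the noise correlation. We do not optimize the absolute constants, and we do not treat general discrete channels.

The converse combines an auxiliary receiver [13], [11] with a comparison against conditionally independent observations [14]. The scheme draws on linear hashing [15], quantize-map-and-forward relaying [16] and quantization index modulation [17]. Two ingredients make the bounds meet. One is a determinant that measures what all three users nearly know. The other is a forwarding rule that turns the remaining three-party dependence into pairwise keys without decoding what is forwarded.

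Section II defines the model. Section III presents the scheme and the general bounds. Section IV treats independent noises, with the generalized MAC and two examples. The longer proofs are in the appendices.

## II. Pairwise Secret Key Agreement Model

Throughout, $(i,j,k)$ is an ordering of $(1,2,3)$. Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $\lfloor\cdot\rfloor$ and $[\cdot]^+$ act coordinatewise. All constants hidden in $O(\cdot)$ are absolute.

User $i$ sends $X_i\in\mathbb R^d$ and receives
$$Y_i=H_{ij}X_j+H_{ik}X_k+Z_i\in\mathbb R^d .$$
We write $Y=HX+Z$, where $H$ has zero diagonal blocks. The noise $Z\sim\mathcal N(0,\Sigma)$ is i.i.d. in time, and $\Sigma$ is positive definite with identity diagonal blocks. All users know $H$ and $\Sigma$. The power constraint is $\frac1n\sum_{\tau=1}^n\mathbb E\|X_i(\tau)\|^2\le d$. Other powers and antenna numbers are covered by scaling $H$ and padding it with zeros. Setting $H_{13}=H_{23}=0$ gives the Gaussian version of the model in [1].

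A code of length $n$ has three parts.

- Each user has local randomness $V_i$, independent of the other users' randomness and of the noise.
- The input $X_i(\tau)$ is a function of $(V_i,Y_i^{\tau-1})$. We call $A_i=(V_i,Y_i^n)$ the *view* of User $i$.
- For each unordered pair $\{j,k\}$, one member computes $K_{jk}\in\mathcal K_{jk}$ from its view and the other computes $\hat K_{jk}$.

**Definition 1.** A triple $R=(R_{12},R_{13},R_{23})$ is achievable if some sequence of codes satisfies, for every pair,
$$\tfrac1n\log|\mathcal K_{jk}|\to R_{jk},\qquad \Pr\{K_{jk}\ne\hat K_{jk}\}\to0,\qquad \log|\mathcal K_{jk}|-H(K_{jk}|A_i)\to0 .$$
The secret-key capacity region $\mathcal C$ is the closure of the set of achievable triples.

The last condition expresses both uniformity and strong secrecy. Two regions are *within $\gamma$ bits* if, for every $R$ in either one, $[R-\gamma]^+$ lies in the other.

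## III. The Hash-and-Forward Scheme of Pairwise Secret Key Agreement

### A. Principle of the Scheme

Let $U_i=(X_i,Y_i)$ and $U=(U_1,U_2,U_3)$. The vector $W=(X,\Sigma^{-1/2}(Y-HX))\in\mathbb R^{6d}$ is an invertible linear function of $U$. Hence
$$W=S_1+S_2+S_3,\qquad S_i=M_iU_i, \tag{1}$$
where $[M_1\ M_2\ M_3]$ is invertible. User $i$ knows its *share* $S_i$. The shares may be very large, but their sum has average energy at most $6d$ under every code.

In our scheme, each user applies an almost additive hash to its rounded share and writes the result into some binary digits of its next input. By (1), the other two users hold approximate additive shares of both this input and the hashed vector. Subtracting one from the other gives them nearly the same symbol. They combine these symbols with the part of their observations that is already nearly common.

The remaining disagreements are corrected by messages of rate $O(d)$. Dedicating channel uses to these messages could cost an unbounded rate, since a slow link would interrupt a much faster one. We therefore embed them in a few reserved input digits.

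### B. Main Results

A star marks quantities evaluated with $X\sim\mathcal N(0,I)$. Let $\Gamma$ be the covariance of $U$ under this law, and let $\Gamma_0=\operatorname{diag}(\Gamma_{11},\Gamma_{22},\Gamma_{33})$. The bounds are expressed through
$$\begin{aligned}
\kappa&=\tfrac12\log\frac{\det\Gamma_0}{\det\left(\tfrac32\Gamma_0-\tfrac12\Gamma\right)},&
\mathbf r_{jk}&=I_*(U_j;U_k)-\kappa,\\
\mathbf t&=I_*(U_j;U_k|U_i)-\mathbf r_{jk},&
\mathbf a_i&=I_*(X_i;U_j,U_k).
\end{aligned}$$
The value of $\mathbf t$ does not depend on the ordering, because $I(U_j;U_k|U_i)-I(U_j;U_k)$ is symmetric in the three users. Let $\mathcal R(\gamma)$ be the set of nonnegative triples satisfying, for all orderings,
$$\begin{aligned}
R_{jk}&\le\mathbf r_{jk}+\min\{\mathbf t,\mathbf a_i\}+\gamma,\\
R_{ij}+R_{ik}&\le\mathbf r_{ij}+\mathbf r_{ik}+\mathbf t+\gamma,\\
R_{12}+R_{13}+R_{23}&\le\mathbf r_{12}+\mathbf r_{13}+\mathbf r_{23}+\mathbf t+\gamma .
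\end{aligned} \tag{2}$$

**Theorem 1.** There are absolute constants $c_1,c_2$ with the following property. Call the link $j\to k$ *strong* if $\|H_{kj}\|\ge2^{c_1d}$. Call a pair *connected* if a directed path of one or two strong links leads from one member to the other. If $\gamma\ge0$ and $R\in\mathcal R(\gamma)$, then the triple with entries $[R_{jk}-\gamma-c_2d]^+$ for connected pairs, and $0$ for the other pairs, is achievable.

The proof is in Appendix A. Informally, $\kappa$ bits per channel use are known to everyone and are useless, while $\mathbf r_{jk}$ bits are known only to Users $j$ and $k$. Another $\mathbf t$ bits behave like three pairwise independent symbols that sum to zero. Each such bit can become key for any one pair, but only if the excluded user forwards its symbol. User $i$ can forward about $\mathbf a_i$ bits.

**Theorem 2.** There is an absolute constant $c_0$ such that $\mathcal C\subseteq\mathcal R(c_0d)$ for all $H$ and $\Sigma$. Except for $R_{jk}\le\mathbf r_{jk}+\mathbf a_i+c_0d$, these bounds remain valid with free interactive public discussion, whose transcript is added to every view.

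*Proof.* See Appendix C. ∎

**Corollary 1.** If all three pairs are connected, then $\mathcal C$ is within $(c_0+c_2)d$ bits of $\mathcal R(c_0d)$.

**Remark 1.** Correlated noises require some connectivity condition. If $H=0$, no positive key rate is achievable [18], although $\mathbf r_{12}$ can be arbitrarily large.

Both theorems use the following geometry. Write $\Gamma_{ii}^{-1/2}U_i=N_iW$. The rows of $N_i$ are orthonormal, so $P_i=N_i^{\mathsf T}N_i$ and $Q_i=I-P_i$ are orthogonal projections. User $i$ knows $P_iW$, and $\ker P_i=\operatorname{ran}M_j\oplus\operatorname{ran}M_k$.

**Lemma 1.** The matrices $G=(Q_1+Q_2+Q_3)^{-1/2}$ and $G_{jk}=(Q_j+Q_k)^{-1/2}$ exist, $\kappa$ is finite, and
$$\|GQ_i\|\le1,\quad \|G_{jk}Q_j\|\le1,\quad \log\det G=\kappa-3d,\quad \log\det G_{jk}=I_*(U_j;U_k)-d .$$
In particular, $\mathbf r_{jk}\ge-2d$.

*Proof.* Stack $N_j$ and $N_k$ into a matrix $N$, and put $F=N_jN_k^{\mathsf T}$. Then
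$$\det(Q_j+Q_k)=2^{2d}\det(2I-NN^{\mathsf T})=2^{2d}\det(I-FF^{\mathsf T})=2^{2d-2I_*(U_j;U_k)}>0 .$$
If $N$ stacks all three matrices, then $NN^{\mathsf T}=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$, so
$$\det(Q_1+Q_2+Q_3)=\det(3I-NN^{\mathsf T})=2^{6d-2\kappa}.$$
The other claims follow from $Q_j\preceq Q_j+Q_k\preceq Q_1+Q_2+Q_3$. ∎

## IV. Pairwise Secret Key Agreement with Independent Noises

### A. Main Results

Let $C(F)=\frac12\log\det(I+FF^{\mathsf T})$. This function is subadditive over row blocks and over column blocks. Define
$$\tilde H=\begin{pmatrix}0&H_{12}&-H_{13}\\-H_{21}&0&H_{23}\\H_{31}&-H_{32}&0\end{pmatrix},\qquad \mathbf c=C\big(\tfrac{\sqrt3}{2}\tilde H\big),\qquad \mathbf b_i=C\big([H_{ij}\ H_{ik}]\big).$$

**Theorem 3.** Let $\Sigma=I$. Then $\mathbf a_i=C([H_{ji}^{\mathsf T}\ H_{ki}^{\mathsf T}])$ and
$$\mathbf r_{jk}=\mathbf c-\mathbf a_i-\mathbf b_i,\qquad \mathbf t=\mathbf a_1+\mathbf a_2+\mathbf a_3-\mathbf c\ge0 . \tag{3}$$
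There is an absolute constant $c_3$ such that $[R-\gamma-c_3d^2]^+$ is achievable for every $H$, every $\gamma\ge0$ and every $R\in\mathcal R(\gamma)$. Hence $\mathcal C$ is within $O(d^2)$ bits of $\mathcal R(c_0d)$ for all channel matrices.

*Proof.* The formula for $\mathbf a_i$ is immediate. With $h_0=d\log(2\pi e)$, we have $h_*(U_i)=h_0+\mathbf b_i$, $h_*(U_j,U_k)=2h_0+\mathbf a_i$ and $h_*(U)=3h_0$. Thus
$$I_*(U_j;U_k)=\mathbf b_j+\mathbf b_k-\mathbf a_i,\qquad I_*(U_j;U_k|U_i)=\mathbf a_j+\mathbf a_k-\mathbf b_i .$$
Put $f_i=\alpha_i^{\mathsf T}X_i+\lambda_i^{\mathsf T}Y_i$. At $(\alpha_i,\lambda_i)_{i=1}^3$, the quadratic form of $\frac32\Gamma_0-\frac12\Gamma$ equals $\frac12\sum_{j<k}\operatorname{Var}_*(f_j-f_k)$. Completing squares turns this into
$$\|\lambda\|^2+\tfrac34\|\tilde H^{\mathsf T}\lambda\|^2+\sum_i\big\|\alpha_i-\tfrac12(H_{ji}^{\mathsf T}\lambda_j+H_{ki}^{\mathsf T}\lambda_k)\big\|^2 .$$
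Its determinant is $2^{2\mathbf c}$, so $\kappa=\mathbf b_1+\mathbf b_2+\mathbf b_3-\mathbf c$. This gives (3), with $\mathbf t\ge0$ by subadditivity.

By Theorem 1, it remains to show that a pair $\{j,k\}$ which is not connected satisfies
$$\mathbf r_{jk}+\min\{\mathbf t,\mathbf a_i\}=\min\{\mathbf a_j+\mathbf a_k,\ \mathbf c\}-\mathbf b_i\le O(d^2).$$
A link that is not strong has $C(\cdot)=O(d^2)$, and neither link between $j$ and $k$ is strong. If $j\to i$ is not strong, then $\mathbf a_j=O(d^2)$ and $\mathbf a_k\le\mathbf b_i+O(d^2)$. The case of $k\to i$ is symmetric. If both are strong, then neither $i\to j$ nor $i\to k$ is strong, and $\mathbf c\le\mathbf b_1+\mathbf b_2+\mathbf b_3\le\mathbf b_i+O(d^2)$. ∎

**Corollary 2.** For $\Sigma=I$, the sum capacity is within $O(d^2)$ of $2\mathbf c-\mathbf b_1-\mathbf b_2-\mathbf b_3$, with or without free public discussion.

*Proof.* The converse is the last line of (2). For achievability, choose $t_i\in[0,\mathbf a_i]$ with sum $\mathbf t$. Since $\mathbf r_{jk}\ge-2d$, the triple with entries $[\mathbf r_{jk}+t_i]^+$ lies in $\mathcal R(6d)$. Apply Theorem 3. ∎

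### B. Special Case and Examples

**Corollary 3.** For the generalized MAC ($H_{13}=H_{23}=0$) with $\Sigma=I$, the region $\mathcal C$ is within $O(d^2)$ bits of the set of nonnegative triples with
$$\begin{aligned}
R_{12}&\le I_*(X_1,X_2;Y_1,Y_2|Y_3),& R_{13}&\le I_*(X_1;Y_3|X_2,Y_2),\\
R_{13}+R_{23}&\le I_*(X_1,X_2;Y_3|Y_1,Y_2),& R_{23}&\le I_*(X_2;Y_3|X_1,Y_1).
\end{aligned}$$

*Proof.* Here $\mathbf a_3=0$, and changing signs of block rows and columns turns $\tilde H$ into $H$. So $|\mathbf c-C(H)|=O(d)$ and $0\le\mathbf t\le\min\{\mathbf a_1,\mathbf a_2\}+O(d)$. Up to $O(d)$, the four displayed bounds are $\mathbf r_{12}$, $\mathbf r_{13}+\mathbf t$, $\mathbf r_{13}+\mathbf r_{23}+\mathbf t$ and $\mathbf r_{23}+\mathbf t$. The remaining inequalities of (2) are sums of these. Apply Theorems 2 and 3. ∎

Up to the gap, the key between the two transmitters therefore does not compete with the other two keys.

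**Example 1.** Let $d=1$, $\Sigma=I$, $\rho\ge1$ and
$$Y_1=Z_1,\qquad Y_2=\sqrt\rho\,X_1+Z_2,\qquad Y_3=\sqrt\rho\,(X_1+X_2)+Z_3 .$$
By Corollary 3, $R_{12}$ and $R_{23}$ can simultaneously reach $\frac12\log\rho-O(1)$.

Pre-generated keys in the sense of [1] attain asymptotically at most half of this sum. For such codes the inputs are independent and User 1 learns nothing. Hence User 1 chooses $K_{12}$ and User 2 chooses $K_{23}$. Up to $o(n)$,
$$nR_{12}\le I(X_1^n;Y_2^n|Y_3^n)=h(Y_2^n|Y_3^n)-h(Z_2^n),\qquad nR_{23}\le I(X_2^n;Y_3^n)=h(Y_3^n)-h(Y_2^n).$$
The sum is at most $h(Y_3^n-Y_2^n)-h(Z_2^n)\le\frac n2\log(2+\rho)$.

**Example 2.** Let $\Sigma=I$, replace $H$ by $\sqrt\rho H$, and let $\rho\to\infty$. By Corollary 2, the sum capacity divided by $\frac12\log\rho$ tends to
$$2\operatorname{rank}\tilde H-\sum_i\operatorname{rank}[H_{ij}\ H_{ik}].$$
For generic $H$ this equals $3d$. Indeed, $\tilde H$ is invertible when $H_{12}=2I$ and all other links equal $I$.

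If the channel is reciprocal, meaning $H_{ji}=H_{ij}^{\mathsf T}$, then $\tilde H$ is skew-symmetric and has even rank. For $H_{13}=H_{23}=I$, its kernel is isomorphic to that of $H_{12}-H_{12}^{\mathsf T}$. Its generic nullity is therefore $d\bmod2$. Generic reciprocal channels thus have $3d$ sum degrees of freedom for even $d$ and $3d-2$ for odd $d$.

With one antenna, reciprocity reduces three degrees of freedom to one. In that case every user can compute $H_{12}H_{13}X_1+H_{12}H_{23}X_2+H_{13}H_{23}X_3$ up to noise.

## Appendix A: Proof of the Inner Bound in Theorem 1

Fix $R\in\mathcal R(\gamma)$ and put $t_i=[R_{jk}-\mathbf r_{jk}-\gamma]^+$. By (2),
$$t_i\le\mathbf a_i,\qquad t_0:=[\mathbf t]^+-t_1-t_2-t_3\ge0 .$$
We use $B+1$ blocks of $n$ channel uses, where $6$ divides $n$. Other lengths are obtained by adding idle uses. We repeatedly need a standard counting fact: in dimension $O(N)$, a ball of radius $O(\sqrt N)$ has volume at most $2^{O(N)}$ and contains at most $2^{O(N)}$ integer points.

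### Code Construction

*Digits.* Rotate each input so that $\operatorname{Cov}_*(X_i|U_j,U_k)=\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2)$. This changes none of the quantities in the theorem. Put
$$\ell_{ir}=\lfloor\log(1/\sigma_{ir})\rfloor\ge0,\qquad \xi_i=(2^{\ell_{ir}}X_{ir})_{r=1}^d .$$
All inputs will lie in $[0,1)^d$, which meets the power constraint. Coordinate $r$ of $\xi_i$ then consists of binary digits in positions $0,\dots,\ell_{ir}-1$ and a fractional part. User $i$ has at least $\mathbf a_i-d$ digits.

Under the starred law, the error in the best linear estimate of $\xi_i$ from $(U_j,U_k)$ has covariance at most $I$. It therefore equals $E_iW$ for a matrix $E_i$ of norm at most one. Evaluating this linear identity at $U_j=U_k=0$ gives
$$\xi_i=E_iS_i,\qquad \|E_i\|\le1 . \tag{4}$$
Also $\operatorname{Cov}_*(X_i|U_j,U_k)^{-1}\succeq I+H_{ki}^{\mathsf T}H_{ki}$. So every entry $\eta$ in column $r$ of a link leaving User $i$ satisfies
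$$|\eta|<2^{\ell_{ir}+1}. \tag{5}$$

*Side channels.* Let $\mu$ be a power of two, to be fixed below with $\log\mu=O(d)$. Choose $c_1$ so that $2^{c_1d}\ge8d^2\mu^2$. Fix a strong path for each connected pair. Give each link of each path its own residue class of time modulo $6$, using consecutive classes along a path.

Consider a class assigned to $j\to k$. Some entry of $H_{kj}$ has magnitude at least $8d\mu^2$. Write the signal at the corresponding receive antenna as $y=y_j+y_i+z$, where $y_j,y_i$ are the contributions of the two transmitters. Let $\Delta=2$ if that row of $H_{ki}$ has an entry of magnitude at least $4\mu$. Otherwise let $\Delta=4d\mu$, so that $|y_i|\le\Delta$.

Suppose a transmitter $l$ has an entry $\eta$ with $|\eta|\ge2\mu\Delta$ in column $r$ of this row. By (5), there is an integer $p\ge0$ with
$$\Delta/2\le|\eta|2^{p-\ell_{lr}}<\Delta,$$
and then $p+\log(2\mu)\le\ell_{lr}$. Call the $\log(2\mu)$ digits starting at position $p$ a *window*. As the window runs through its $2\mu$ values, $y_l$ runs through an arithmetic progression with step size in $[\Delta/2,\Delta)$. Whatever the rest of its input is, User $l$ can thus steer $y_l$ to within $\Delta$ of any target modulo $\mu\Delta$.

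To send $m\in\mathbb Z_\mu$, User $j$ steers to $m\Delta$. If $\Delta=2$, User $i$ steers to $0$. Rounding $y/\Delta$ gives $m$ modulo $\mu$, with an integer error of magnitude at most $3+|z|$. On a two-link path the middle user forwards its rounded symbol, and the errors add. Each connected pair obtains a side channel carrying $n/6$ symbols per block.

*Registers.* Each user reserves all its windows, of which there are at most six. User $i$ orders its other digits by coordinate and position, and takes the first $\lfloor t_i\rfloor$ of them, or all of them if there are fewer. These digits form at most $d+6$ runs of consecutive positions, with at most seven in any coordinate. We call the runs *registers*. Their total length lies between $t_i-O(d)$ and $t_i$.

Suppose register $\nu$ lies in coordinate $r$, starts at position $p$, and has $\log q_\nu$ digits. For $v\in\mathbb R^d$ and $s\in\mathbb Z^{6d}$, define
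$$g_\nu(v)=\lfloor2^{-p}v_r\rfloor\bmod q_\nu,\qquad \varphi_\nu(s)=\lfloor q_\nu\langle\theta_\nu,s\rangle\rfloor\bmod q_\nu ,$$
where $\theta_\nu\in[0,1)^{6d}$. The map $g_\nu$ reads the register and $\varphi_\nu$ is the hash. Both are additive up to a carry in $\{0,1\}$.

*Choice of the hashes.* Put $\hat S_i=\lfloor S_i\rfloor$ and $\hat W=\hat S_1+\hat S_2+\hat S_3$. Every coordinate of $W-\hat W$ lies in $[0,3)$.

**Lemma 2.** For each ordering $(i,j,k)$ there is a set $\mathcal D\subset\mathbb Z^{6d}$, with $0\in\mathcal D$ and $|\mathcal D|\le2^{\mathbf t+O(d)}$, that has the following property. If two values of $W$ give the same $U_i$, $\hat W$ and $\lfloor G_{jk}P_jW\rfloor$, then their values of $\hat S_j$ differ by an element of $\mathcal D$. In particular, $\mathbf t\ge-O(d)$.

Lemma 2 is proved in Appendix B.

Call $\delta\in\mathcal D$ *unresolved* if $\langle\theta_\nu,\delta\rangle$ is within $1/q_\nu$ of an integer for every register of every user. For independent uniform $\theta_\nu$, a nonzero $\delta$ is unresolved with probability at most $\prod_\nu(2/q_\nu)$. By averaging, we can fix the $\theta_\nu$ so that, for all six orderings,
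$$\#\{\text{unresolved }\delta\}\le6\Big(1+2^{\mathbf t+O(d)}\prod_\nu\frac{2}{q_\nu}\Big)\le2^{t_0+O(d)}. \tag{6}$$

### Encoding

Set all shares at time $0$ to zero. At time $\tau$, User $i$ fills each of its registers according to
$$g_\nu(\xi_i(\tau))=\varphi_\nu(\hat S_i(\tau-1)). \tag{7}$$
Its other unreserved digits and its fractional parts are fresh and uniform. It sets its reserved digits to zero, and then adjusts the window used at time $\tau$, if there is one.

Consider a connected pair whose path leads from $j$ to $k$. The raw key symbol $L(\tau)$ of User $j$ consists of
$$L'(\tau)=\lfloor G_{jk}P_jW(\tau)\rfloor,\qquad L_\nu(\tau)=g_\nu(E_iS_j(\tau))-\varphi_\nu(\hat S_j(\tau-1))\bmod q_\nu, \tag{8}$$
where $\nu$ ranges over the registers of User $i$.

For $b\le B$, let $L^{(b)}$ collect the symbols of block $b$. During block $b+1$ the side channel carries $f_b(L^{(b)})\in\mathbb Z_\mu^{n/6}$. During block $1$ it carries zeros. The key is $K_{jk}=\Phi(L)$, where $L=(L^{(1)},\dots,L^{(B)})$. For now, all maps $f_b$ and $\Phi$ are independent uniformly random functions known to everyone.

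### Decoding and Reliability Analysis

Let $\mathcal G$ be the event that $\sum_\tau\|\Sigma^{-1/2}Z(\tau)\|^2\le6nd$ in every block. Its complement has probability exponentially small in $n$. On $\mathcal G$, the values of $\hat W$ in a block form an integer vector of norm $O(\sqrt{nd})$, and so do the errors of a side channel. Each therefore lies in a fixed set of size $2^{O(nd)}$.

We claim that the values of $U_k$ and $\hat W$ at times $\tau-1$ and $\tau$ leave only $2^{O(d)}$ possibilities for $L(\tau)$. First,
$$G_{jk}P_jW=G_{jk}P_kW+G_{jk}(Q_k-Q_j)W .$$
The first term is known to User $k$. By Lemma 1, replacing $W$ by $\hat W$ changes the second term by $O(\sqrt d)$. This proves the claim for $L'(\tau)$.

Next, (1) and (4) give
$$E_i(\hat W-S_k)=E_iS_j+\xi_i+E_i(\hat W-W),\qquad \hat W-\hat S_k=\hat S_j+\hat S_i .$$
Apply $g_\nu$ to the first identity at time $\tau$, apply $\varphi_\nu$ to the second at time $\tau-1$, and subtract. The terms of User $i$ cancel by (7). Hence, modulo $q_\nu$,
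$$g_\nu\big(E_i(\hat W-S_k)(\tau)\big)-\varphi_\nu\big((\hat W-\hat S_k)(\tau-1)\big)=L_\nu(\tau)+\epsilon_\nu ,$$
where $|\epsilon_\nu|\le4+|(E_i(\hat W-W)(\tau))_r|$ and $r$ is the coordinate of $\nu$. The integer vector $(\epsilon_\nu)$ has dimension at most $d+6$ and norm $O(\sqrt d)$. The claim follows.

At the end of block $b$, User $k$ can therefore form a list of size $2^{O(nd)}$ that contains $L^{(b)}$ on $\mathcal G$. After block $b+1$, it selects the unique entry whose image under $f_b$ matches the received word up to an error pattern in the fixed set above.

The list and $L^{(b)}$ are independent of $f_b$. A union bound over entries and pairs of error patterns bounds the probability of failure on $\mathcal G$ by $2^{O(nd)}\mu^{-n/6}$. The constant in this exponent does not depend on $\mu$. We can thus fix $\mu=2^{O(d)}$ so that the bound is at most $2^{-n}$.

### Security Analysis

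Fix the maps $f_b$ of all pairs. We show that $(A_i,L)$ confines $\hat S_j^{nB}$ to a short list, whereas $\hat S_j^{nB}$ is hard to guess from $A_i$ alone. Both steps hold whatever the side channels carry.

*Step 1: the list.* Fix $A_i$, $L$ and one of the $2^{O(nBd)}$ sequences $\hat W^{nB}$ allowed by $\mathcal G$. By Lemma 2, there are at most $|\mathcal D|$ choices for $\hat S_j(nB)$. We proceed backwards in time.

Given $\hat S_j(\tau+1)$, we also know $\hat S_k=\hat W-\hat S_i-\hat S_j$ at that time. By (4), the vectors $\xi_j$, $\xi_k$ and $E_iS_j$ at time $\tau+1$ are then known to within $\sqrt{6d}$. Their integer parts have $2^{O(d)}$ possible values, and each $g_\nu$ depends only on integer parts. Each possibility determines:

- $\varphi_\nu(\hat S_j(\tau))$ for the registers of User $j$, by (7);
- $\varphi_\nu(\hat S_k(\tau))$ for the registers of User $k$, by (7);
- $\varphi_\nu(\hat S_j(\tau))$ for the registers of User $i$, by (8).

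Take two candidates for $\hat S_j(\tau)$ that are consistent with these values and with $(U_i,\hat W,L')(\tau)$. Their difference $\delta$ lies in $\mathcal D$, and the corresponding values of $\hat S_k(\tau)$ differ by $-\delta$. Equality of the hashes makes $\delta$ unresolved. By (6), each backward step has at most $2^{t_0+O(d)}$ branches. So, on $\mathcal G$, the sequence $\hat S_j^{nB}$ lies in a list determined by $(A_i,L)$, of size at most
$$|\mathcal D|\,2^{nB(t_0+O(d))}. \tag{9}$$

*Step 2: guessing.* Under the starred law and given $(U_i,U_k)$, the share $S_j$ has identity covariance on the $2d$-dimensional space $\operatorname{ran}M_j$. Given only $U_i$, its density on that space is therefore at most $(2\pi)^{-d}2^{-I_*(U_j;U_k|U_i)}$. A unit cube meets the space in a set of diameter at most $\sqrt{6d}$. Hence, for all $s$ and $u_i$,
$$\Pr\nolimits_*\{\hat S_j=s\mid U_i=u_i\}\le2^{-\mathbf r_{jk}-\mathbf t+O(d)}. \tag{10}$$

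In the actual scheme, at most $t_l+O(d)$ digits of $X_l(\tau)$ are not fresh. Summing over the values of these digits shows that, given $V_i$ and the past, $(X_j,X_k)(\tau)$ has density at most $2^{t_j+t_k+O(d)}$ on $[0,1)^{2d}$. On this cube the standard Gaussian density is at least $(2\pi e)^{-d}$. Given $V_i$, the joint density of all the variables $U_j,U_k,Y_i$ is thus at most
$$2^{n(B+1)(t_j+t_k+O(d))}\prod_\tau p_*\big(y_i(\tau)\,|\,x_i(\tau)\big)\,p_*\big(u_j(\tau),u_k(\tau)\,|\,u_i(\tau)\big).$$
Here $x_i(\tau)$ is a function of $(V_i,y_i^{\tau-1})$. Integrate over the $u_j,u_k$ using (10). The remaining factors integrate to one, in reverse time order. For every function $\psi$, we obtain
$$\Pr\{\hat S_j^{nB}=\psi(A_i)\}\le2^{n(B+1)(t_j+t_k+O(d))-nB(\mathbf r_{jk}+\mathbf t)}. \tag{11}$$

*Step 3: privacy amplification.* A guess of $L$ from $A_i$ produces a list as in (9), and (11) applies to each entry. Since $\mathbf t\ge-O(d)$,
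$$\mathbf r_{jk}+\mathbf t-t_0-t_j-t_k\ge\mathbf r_{jk}+t_i-O(d)\ge R_{jk}-\gamma-O(d).$$
Fix $B$ sufficiently large, depending on the channel. For all large $n$ and every $\psi$,
$$\Pr\{\mathcal G,\ L=\psi(A_i)\}\le\beta:=2^{-n(B+1)(R_{jk}-\gamma-O(d))}.$$

Apply the leftover hash lemma [19] to the law restricted to $\mathcal G$. It says that, on average over $\Phi$, the total variation distance from $(\Phi(L),A_i)$ to a uniform key independent of $A_i$ is at most
$$\Pr\{\mathcal G^c\}+\tfrac12\sqrt{|\mathcal K_{jk}|\,\beta}.$$
For a large enough absolute constant $c_2$, this is exponentially small at key rate $R_{jk}-\gamma-c_2d$. If that rate is not positive, we use a constant key.

Fix maps $f_b,\Phi$ for which the sum of all error probabilities and distances is exponentially small. A distance $\varepsilon\le\frac12$ implies $\log|\mathcal K_{jk}|-H(K_{jk}|A_i)\le\varepsilon\log|\mathcal K_{jk}|+h_2(\varepsilon)$, where $h_2$ is the binary entropy. This tends to zero, which proves Theorem 1. ∎

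## Appendix B: Proof of Lemma 2

Let $w$ be the difference of the two values of $W$. It lies in the $4d$-dimensional space $\ker P_i$ and satisfies $\|w\|\le3\sqrt{6d}$ and $\|G_{jk}P_jw\|\le\sqrt{6d}$. By Lemma 1, $\|G_{jk}w\|\le4\sqrt{6d}\le10\sqrt d$. Define
$$\begin{aligned}
\mathcal E(a)&=\{w\in\ker P_i:\|G_{jk}w\|\le a\sqrt d\},\\
\mathcal B&=\{s_j+s_k:\ s_l\in\operatorname{ran}M_l,\ \|s_l\|\le\sqrt d\text{ for }l=j,k\}.
\end{aligned}$$
Since $s_j=Q_ks_j$ and $s_k=Q_js_k$, Lemma 1 gives $\mathcal B\subseteq\mathcal E(2)$.

Take a maximal set of points of $\mathcal E(10)$ whose translates of $\mathcal B$ are disjoint. It has at most $\operatorname{vol}\mathcal E(12)/\operatorname{vol}\mathcal B$ points, and the corresponding translates of $2\mathcal B$ cover $\mathcal E(10)$. On each of them, the component of $w$ in $\operatorname{ran}M_j$ lies in a ball of radius $2\sqrt d$. That component is the difference of the two values of $S_j$. Each translate therefore accounts for at most $2^{O(d)}$ differences of $\hat S_j$.

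It remains to compare the volumes in $\ker P_i$. We have $G_{jk}^2\succeq\frac13(I+G_{jk}^2)$. By Lemma 1, the restriction of the form $I+G_{jk}^2$ to $\ker P_i$ has determinant
$$\det(I+G_{jk}Q_iG_{jk})=(\det G_{jk}/\det G)^2=2^{2\mathbf r_{jk}+4d}.$$
Thus $\operatorname{vol}\mathcal E(12)\le2^{-\mathbf r_{jk}+O(d)}$.

A ball of radius $\sqrt d$ in $\mathbb R^{2d}$ has volume at least one. Under the starred law, $[M_j\ M_k]^{\mathsf T}[M_j\ M_k]$ is the inverse covariance of $(U_j,U_k)$ given $U_i$. Therefore
$$\operatorname{vol}\mathcal B\ge\left(\frac{\det\big([M_j\ M_k]^{\mathsf T}[M_j\ M_k]\big)}{\det(M_j^{\mathsf T}M_j)\det(M_k^{\mathsf T}M_k)}\right)^{1/2}=2^{-I_*(U_j;U_k|U_i)}=2^{-\mathbf r_{jk}-\mathbf t}.$$
The ratio of the volumes is at most $2^{\mathbf t+O(d)}$. ∎

## Appendix C: Proof of the Outer Bound in Theorem 2

Fix any code of length $n$. Its inputs may be dependent, but $\sum_\tau\mathbb E\|W(\tau)\|^2\le6nd$. Let $Z_0\sim\mathcal N(0,I_{6d})$ be i.i.d. in time and independent of everything else.

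Write $\mathrm{TC}$ for total correlation, the divergence of a joint law from the product of its marginals. For two variables it is $I(A;B)$, and for three it is $I(A;B,C)+I(B;C)$. The next lemma is a Gaussian bound of dependence-balance type; compare [11, Lemma 1].

**Lemma 3.** Let $\Pi$ be a family of $m\in\{2,3\}$ disjoint nonempty groups of users. Assume one of the following:

- (a) $J=GW+Z_0$ and $\Omega=J^n$;
- (b) $J=U_i$, $\Omega=A_i$ and $\Pi=\{\{j\},\{k\}\}$.

Let $T=((U_\pi)_{\pi\in\Pi},J)$, and let $X''$ be the input, if any, that is not among the coordinates of $T$. Then
$$\tfrac1n\mathrm{TC}\big((A_\pi)_\pi\,|\,\Omega\big)\le\mathrm{TC}_*\big((U_\pi)_\pi\,|\,J\big)+I_*(X'';T)+O(d). \tag{12}$$

*Proof.* Split $T$ into its inputs $X'$ and its other coordinates $Y'$. Let $\bar p\propto e^{-\mathcal Q/2}$ be the centered Gaussian density proportional to $\prod_\pi p_*(U_\pi,J)$, and let $\bar h$ denote entropy under $\bar p$.

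Under $\bar p$, the covariance of $J$ is its starred covariance divided by $m$. Given $J$, the $U_\pi$ are independent and have their starred conditional laws. Hence
$$\bar h(T)\le h_*(T)+\mathrm{TC}_*\big((U_\pi)_\pi\,|\,J\big).$$
Each factor contributes to $\mathcal Q$ the squared norm of an orthogonal projection of $(W,Z_0)$, onto a subspace of the span of the linear forms defining $T$. It follows that $\mathcal Q\le m(\|W\|^2+\|Z_0\|^2)$ and that the covariance of $\bar p$ is at least $\operatorname{Cov}_*(T)/m$. So $\bar h(X')\ge h_*(X')-O(d)$, and
$$\bar h(Y'|X')\le h_*(Y'|X')+\mathrm{TC}_*\big((U_\pi)_\pi\,|\,J\big)+O(d). \tag{13}$$

Define $\Lambda(y'|x')=\bar p(x',y')/\bar p_{X'}(0)$. This kernel has mass at most one for every $x'$, and
$$-\log\Lambda(Y'|X')\le\bar h(Y'|X')+\tfrac12\mathcal Q\log e .$$
Build a reference measure by running the same encoders with $\Lambda$ in place of the true kernel $p_*(y'|x)$. If a user is absent from $T$, generate its output by the true conditional law given $(x,y')$.

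The reference measure has mass at most one. Integrate out the absent user, if there is one. This is possible because $\Lambda$ does not depend on that user's input. The remaining density is a product over $\pi$ of functions of $(A_\pi,\Omega)$, so the $A_\pi$ are conditionally independent given $\Omega$. By the chain rule for divergence, the true value of $\mathrm{TC}((A_\pi)_\pi|\Omega)$ is at most the divergence from the reference measure, which is
$$\sum_\tau\mathbb E\log\frac{p_*(Y'(\tau)|X(\tau))}{\Lambda(Y'(\tau)|X'(\tau))}\le n\big[\bar h(Y'|X')-h_*(Y'|X)+O(d)\big].$$
Here we used the energy bound, and the fact that the noise is additive and independent of the current inputs. Now (13) and $h_*(Y'|X')-h_*(Y'|X)=I_*(X'';T)$ give (12). ∎

Secrecy and Fano's inequality give $nR_{jk}\le I(A_j;A_k|A_i)+o(n)$. Case (b) of Lemma 3 then yields $R_{jk}\le\mathbf r_{jk}+\mathbf t+O(d)$.

For the other bounds, take $J=GW+Z_0$. User $i$ knows $GP_iW$. By Lemma 1, the residual $GQ_iW+Z_0$ has average energy at most $12d$. Hence
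$$I(K_{jk};J^n|A_i)\le h(J^n|A_i)-h(Z_0^n)\le3nd,$$
and so
$$H(K_{jk}|A_i,J^n)\ge n(R_{jk}-3d)-o(n). \tag{14}$$
By Fano's inequality,
$$\begin{aligned}
I(A_j;A_k|J^n)&\ge H(K_{jk}|J^n)-o(n),\\
I(A_i;A_j,A_k|J^n)&\ge H(K_{ik}|J^n)+H(K_{ij}|A_k,J^n)-o(n).
\end{aligned} \tag{15}$$

Lemma 1 also gives $I_*(W;J)\ge\log\det G=\kappa-3d$ and $I_*(W;J|U_l)\le3d$ for each user $l$. Therefore
$$\begin{aligned}
\mathrm{TC}_*\big((U_\pi)_\pi|J\big)&=\mathrm{TC}_*\big((U_\pi)_\pi\big)-\sum_\pi I_*(U_\pi;J)+I_*\big((U_\pi)_\pi;J\big)\\
&\le\mathrm{TC}_*\big((U_\pi)_\pi\big)-(m-1)\kappa+O(d),
\end{aligned} \tag{16}$$
and $I_*(X_i;U_j,U_k,J)\le\mathbf a_i+3d$.

Combine (12) with (14)–(16) for the families $\{\{j\},\{k\}\}$, $\{\{i\},\{j,k\}\}$ and $\{\{1\},\{2\},\{3\}\}$. For the last family, add the two lines of (15). We obtain
$$\begin{aligned}
R_{jk}&\le I_*(U_j;U_k)-\kappa+\mathbf a_i+O(d),\\
R_{ij}+R_{ik}&\le I_*(U_i;U_j,U_k)-\kappa+O(d),\\
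R_{12}+R_{13}+R_{23}&\le I_*(U_1;U_2,U_3)+I_*(U_2;U_3)-2\kappa+O(d).
\end{aligned}$$
By the chain rule, these are the remaining inequalities of (2).

Finally, suppose public discussion is allowed. Add the transcript to $\Omega$ and to every view. Each message multiplies the true and reference densities by the same factor, which depends only on its sender's view and the transcript. The factorization in Lemma 3 therefore persists whenever no user is absent from $T$, and the other steps are unchanged. This covers every bound except those containing $\mathbf a_i$. ∎
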